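# Laplacian Post-processing for Exact Individual Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Laplacian smoothing is a common way to post-process a trained model for individual fairness (IF). It is regarded as a relaxation, which replaces the Lipschitz constraints by a penalty and gives up their guarantee. We show that a different choice of edge weights restores the guarantee. For any $n$ individuals and any fair metric, there is a single weighted graph on which smoothing with strength $\lambda$ makes *every* classifier satisfy *every* pairwise constraint, with Lipschitz constant $L=1/\sqrt{8\lambda}$. The mean squared error with respect to any $\ell$-Lipschitz target grows by at most $(\ell/L)^2\log(n)/16$. The worst-case distortion of fair models is within a factor $1.39$ of the best possible for any linear post-processor, whereas the usual kernel weights can lose a factor of order $n^{2/3}$. For Mahalanobis metrics, $\log n$ can be replaced by a constant times the intrinsic dimension of the data. No distributional or asymptotic assumption is used.

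## 1 Introduction

Individual fairness asks an ML model to treat similar individuals similarly. Dwork *et al.* [2] formalized it as a Lipschitz condition, with one constraint for each pair of individuals. When a model is too costly to retrain, these constraints have to be imposed on its outputs afterwards. Projecting the outputs onto the constraint set achieves this, but it requires solving a program with about $n^2$ constraints for every model.

Petersen *et al.* [1] proposed a lighter method, Graph Laplacian Individual Fairness (GLIF). It joins similar individuals by weighted edges and smooths the outputs by solving one linear system. Their analysis concerns the regularizer: evaluated at a fixed smooth function, it converges to an average squared gradient. This gives no bound on how differently two given individuals are treated after post-processing, and their experiments show that GLIF violates many of the pairwise constraints. Later work also describes the method as a local relaxation of IF [5], [6].

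In this paper, we ask whether Laplacian smoothing can enforce the original definition. Kernel weights face a basic obstacle. If one edge joins two large groups that the model treats differently, it must be very heavy to have any effect. An edge of the same length inside a dense group should be light, or accuracy is lost. The right weight therefore depends on the whole data set, and raising one weight can create violations elsewhere. We prove that these demands can always be met at once. The proof bounds a weighted average of the violations by the entropy of the heat flow on the graph, and a fixed point argument turns this into a bound for every pair. Our contributions are as follows.

1. We show that every finite fair metric admits a graph on which GLIF is exactly individually fair, for all models and all regularization strengths, with an explicit accuracy guarantee (Theorems 3.2 and 3.3).
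2. We extend this to sparse graphs, to an explicit averaging algorithm, and to bounds that depend only on the intrinsic dimension (Section 3.2).
3. We show that on the same graph, a small regularizer certifies global IF for most individuals, for arbitrary outputs and finite samples (Theorem 4.1).
4. We prove lower bounds that match the main guarantees within a factor $2\log 2<1.39$, and we show that kernel weights can be polynomially worse (Section 5).

## 2 Post-processing Problem Formulation

We use the setting of [1]. There are individuals $x_1,\dots,x_n$, with $n\ge2$ and fair distances $d_{ij}=d_{\mathcal X}(x_i,x_j)>0$ for $i\neq j$. The post-processor sees only these distances and the model outputs $\hat y\in\mathbb R^{n\times K}$, one row per individual.

Let $E$ be a nonempty set of pairs on which fairness is required. Taking all pairs gives global IF. Taking the pairs with $d_{ij}\le\epsilon$ gives the practical form of local IF in [1]. The pairs may also come from an annotator. For $g\in\mathbb R^{n\times K}$, write
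$$\|g\|_n^2=\frac1n\sum_i\|g_i\|_2^2,\qquad \operatorname{Lip}(g)=\max_{\{i,j\}\in E}\frac{\|g_i-g_j\|_2}{d_{ij}}.$$
Logarithms are natural. We write $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$, and $J(p,q)=\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)$ for the symmetrized KL divergence.

A *linear post-processor* is a matrix $T\in\mathbb R^{n\times n}$, chosen without seeing the model. It returns $f=T\hat y$. We denote its rows by $T_i$.

**Definition 2.1.** The matrix $T$ is *$L$-fair* if $\mathrm{TV}(T_i,T_j)\le Ld_{ij}$ for all $\{i,j\}\in E$. Its *price* at level $L$ is the smallest $\kappa$ such that
$$\|Tg-g\|_n^2\le\kappa\,\big(\operatorname{Lip}(g)/L\big)^2\qquad\text{for all }K\text{ and all }g\in\mathbb R^{n\times K}.$$

The first condition holds exactly when $\mathrm{TV}(f_i,f_j)\le Ld_{ij}$ for every model that outputs probability vectors, which is the requirement of [2]. Indeed, with $b=T_i-T_j$ we have $\|b\hat y\|_1\le\|b\|_1$, and equality holds for the binary model that labels individuals by the sign of $b$. The price measures how much $T$ distorts a model that was already fair.

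GLIF is linear. For symmetric weights $W_{ij}\ge0$, let $\mathbb L=D-W$ be the unnormalized Laplacian. GLIF returns
$$f=\arg\min_u\ \|u-\hat y\|_F^2+\lambda\operatorname{tr}(u^\top\mathbb Lu)=R_\lambda\hat y,\qquad R_\lambda=(I+\lambda\mathbb L)^{-1}.\tag{2.1}$$
The weights in [1] are $W_{ij}=\exp(-\theta d_{ij}^2)\mathbf 1\{d_{ij}\le\tau\}$. We keep (2.1) and change only $W$.

### 2.1 Alternative Routes to Exact Fairness

Projection onto the constraint set leaves fair models unchanged, but it is nonlinear and must be recomputed for each model. Randomized smoothing gives IF for weighted $L^p$ metrics [7], but it evaluates the model at synthetic inputs, which are unavailable here.

A third route is to average over the cells of a random partition. Suppose that the cells have diameter at most $\Delta$, and that $i,j$ are separated with probability at most $\sigma d_{ij}/\Delta$. Then the expected averaging matrix is $(\sigma/\Delta)$-fair, with price at most $\sigma^2$. For general metrics the best $\sigma$ is of order $\log n$ [8], which gives price $O(\log^2n)$. For Euclidean data of ambient or doubling dimension $k$, one can take $\sigma=O(\sqrt k)$ [9], [10]. These matrices are not in general Laplacian smoothers. We show that a Laplacian smoother matches the Euclidean bounds and improves the general one to the optimal order $\log n$.

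## 3 Fair Graph Laplacians

Let $P_t=e^{-t\mathbb L}$. Its row $P_t(i)$ is the law at time $t$ of the random walk started at $i$. Define
$$\mathcal E(W)=\frac1n\sum_{i<j}W_{ij}d_{ij}^2,\qquad \rho_W(i,j)^2=\int_0^\infty J\big(P_t(i),P_t(j)\big)\,dt.$$
The *energy* $\mathcal E(W)$ bounds the penalty per individual that a $1$-Lipschitz model incurs. The quantity $\rho_W(i,j)$ measures how long smoothing takes to forget the difference between $i$ and $j$. Accuracy calls for small energy, and fairness calls for small $\rho_W$.

**Definition 3.1.** A *fair graph* is a weight matrix $W$ supported on $E$ such that
$$\mathcal E(W)\le\log n\qquad\text{and}\qquad\rho_W(i,j)\le d_{ij}\ \text{ for all }\{i,j\}\in E.$$

Our main result consists of the next two theorems. The proofs are in Appendix A.

**Theorem 3.2.** *A fair graph exists for every set of individuals, every fair metric and every $E$.*

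**Theorem 3.3.** *Let $W$ be a fair graph. For any $L>0$, any $K$ and any $\hat y\in\mathbb R^{n\times K}$, let $f$ be the GLIF output (2.1) with $\lambda=1/(8L^2)$.*

1. *(Fairness.) The matrix $R_\lambda$ is $L$-fair. For every $\{i,j\}\in E$ and every norm on $\mathbb R^K$,*
$$\|f_i-f_j\|\le L\,d_{ij}\,\max_{a,b}\|\hat y_a-\hat y_b\|.$$
*If the $\hat y_i$ are probability vectors, then so are the $f_i$, and*
$$\mathrm{TV}(f_i,f_j)\le L\,d_{ij},\qquad J(f_i,f_j)\le8L^2d_{ij}^2.$$

2. *(Accuracy.) For every $g\in\mathbb R^{n\times K}$,*
$$\|f-\hat y\|_n^2+\|f-g\|_n^2\ \le\ \|\hat y-g\|_n^2+\frac{\log n}{16}\Big(\frac{\operatorname{Lip}(g)}{L}\Big)^2.\tag{3.1}$$
*In particular, the price of $R_\lambda$ is at most $\log(n)/32$.*

Without its last term, (3.1) is the inequality that characterizes projection onto a convex set. If $g$ is a competing fair correction, it says that GLIF changes the model little more than $g$ does. If $g$ holds the true class probabilities, it bounds the increase in expected Brier score. For example, suppose that $n\le8\cdot10^6$ and the truth is $(L/10)$-Lipschitz. Then the score rises by at most $0.01$, whatever the original model.

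The proof of Theorem 3.2 starts from an identity that holds on every connected graph:
$$\sum_{i<j}W_{ij}\,\rho_W(i,j)^2=n\log n.\tag{3.2}$$
So a graph of energy $\log n$ always has an edge of positive weight with $\rho_W(i,j)\le d_{ij}$, and the same holds for disconnected graphs. This is the hypothesis of the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma on the simplex of such graphs. The lemma then gives a graph that satisfies all the constraints.

### 3.1 Prior Work on Graph Laplacians

Laplacian penalties for IF appear in [1], [3], [4]. The closest pointwise guarantee that we know is due to Calder *et al.* [11]. For i.i.d. samples from a smooth density on a compact $m$-dimensional manifold, they bound $|f_i-f_j|$ by a multiple of $d_{ij}+\varepsilon$. The bandwidth must satisfy $\varepsilon\gtrsim(\log n/n)^{1/(m+4)}$, and the constants depend on the manifold and the density. Large-scale regularity on sparser Poisson clouds is studied in [12]. For diffusions, bounds of the form $J(P_t(x),P_t(y))\lesssim d(x,y)^2/t$ follow from nonnegative curvature [13]. These results analyze a given operator under geometric assumptions. We choose the operator, and Theorem 3.2 needs no such assumptions.

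The ingredients of our proof are known. Identity (3.2) is the integrated form of entropy dissipation, and it resembles Foster's theorem on effective resistances [14]. Entropy is used in [15] to bound the *average* distance between walks started at neighboring vertices.

The closest analogue of Theorem 3.2 is in oblivious routing. Electrical flows satisfy an average localization bound [16]. Such bounds have been turned into worst-case guarantees by reweighting, first for mixtures of electrical routings [17] and recently for a single one [18]. Those results concern congestion. Here we control the heat kernel and all the resolvents of one graph, together with their approximation error.

### 3.2 Extensions of the Basic Result

In this subsection, $E$ consists of all pairs.

#### 3.2.1 Sparse Graphs

**Corollary 3.4.** *For every integer $q\ge1$, there is a graph with $O(n^{1+1/q})$ edges on which GLIF is $L$-fair with price at most $(2q-1)^2\log(n)/32$, for any $L$ and a suitable $\lambda$.*

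*Proof.* Every $n$-point metric has a set of $O(n^{1+1/q})$ pairs whose path metric is at most $2q-1$ times the original metric [20]. Apply Theorems 3.2 and 3.3 to this set at level $L/(2q-1)$, and use the triangle inequality for TV. ∎

Taking $q=\lceil\log n\rceil$, one linear system with $O(n)$ nonzero entries enforces all the pairwise constraints, at price $O(\log^3n)$.

#### 3.2.2 Pairwise Averaging

The proof of Theorem 3.2 does not give an efficient way to find $W$. If we allow a sequence of smoothing steps, each on a single edge, there is a simple algorithm. Fix $L>0$ and $\varepsilon\in(0,1]$.

> Start with $T=I$. While some pair has $\mathrm{TV}(T_i,T_j)>\max\{Ld_{ij},\varepsilon\}$, replace both rows by their average and append the pair to a list.

To post-process a model, go through the list and average the two outputs of each pair. The analysis uses an entropy potential, as in the cut-matching game of [21].

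**Theorem 3.5.** *The list has at most $n\log(n)/\varepsilon^2$ entries and can be computed in $O(n^3\log(n)/\varepsilon^2)$ arithmetic operations. For every model that outputs probability vectors, the result $f$ satisfies $\mathrm{TV}(f_i,f_j)\le\max\{Ld_{ij},\varepsilon\}$ for all pairs. Moreover, for every $g$,*
$$\|f-g\|_n^2\le\|\hat y-g\|_n^2+\frac{\log n}{2}\Big(\frac{\operatorname{Lip}(g)}{L}\Big)^2.$$

Fairness is exact when $\varepsilon\le L\min_{i\ne j} d_{ij}$. The list is computed once, after which each model takes $O(nK\log(n)/\varepsilon^2)$ operations.

#### 3.2.3 Intrinsic Dimension and Individual Accuracy

For the Mahalanobis metrics analyzed in [1], the dependence on $n$ can be removed.

**Assumption 3.6.** There are points $\xi_i$ in a Euclidean space with $d_{ij}=\|\xi_i-\xi_j\|_2$. For some $k\ge1$, every ball in this finite metric space is covered by at most $2^k$ balls of half the radius.

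For a Mahalanobis metric, take $\xi_i=\Sigma^{1/2}x_i$. The covering condition then holds with $k=\min\{3\operatorname{rank}\Sigma,\log_2n\}$, and $k$ can be much smaller for data of low intrinsic dimension.

An average accuracy bound allows the cost to fall on a small minority. To prevent this, we may also give the individuals positive weights $\mu_i$ that sum to one. *Node-weighted GLIF* replaces the first term of the objective in (2.1) by $\sum_in\mu_i\|u_i-\hat y_i\|_2^2$.

**Theorem 3.7.** *Under Assumption 3.6, the following hold for every $L>0$, with $\lambda=1$.*

1. *There is a graph on which GLIF is $L$-fair and satisfies (3.1) with $\log(n)/16$ replaced by $250k$.*
2. *There are a graph and node weights for which node-weighted GLIF is $L$-fair and, for all $\hat y$ and $g$,*
$$\max_i\|f_i-g_i\|_2\le\max_i\|\hat y_i-g_i\|_2+90\sqrt k\,\frac{\operatorname{Lip}(g)}{L}.$$

Here the graph depends on $L$, but it is still independent of the model.

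#### 3.2.4 Smoothing the Logits

The KL variant of GLIF in [1] smooths logits. If the logit vectors have $\ell_\infty$-diameter $B$, Theorem 3.3 gives $\|f_i-f_j\|_\infty\le BLd_{ij}$. After the softmax, the probabilities that $i$ and $j$ receive any given class differ by a factor of at most $e^{2BLd_{ij}}$. This is the multiplicative form of IF in [2].

## 4 Global IF and Graph Laplacian Regularization

The main theorem of [1] relates the regularizer to an average of local Lipschitz constants, in the large-sample limit. On a fair graph there is a finite-sample relation, which covers distant pairs as well. It applies to any outputs, including those of a model trained with the regularizer.

**Theorem 4.1.** *Let $W$ be a fair graph. For every $f\in\mathbb R^{n\times K}$, there are $G_1,\dots,G_n\ge0$ such that*
$$\|f_i-f_j\|_2\le(G_i+G_j)\,d_{ij}\quad\text{for all }\{i,j\}\in E,\qquad\sum_iG_i^2\le\tfrac12\operatorname{tr}(f^\top\mathbb Lf).\tag{4.1}$$
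*Consequently, for every $\ell>0$, $f$ is $\ell$-Lipschitz after removing at most $2\operatorname{tr}(f^\top\mathbb Lf)/\ell^2$ individuals. Conversely,*
$$\operatorname{tr}(f^\top\mathbb Lf)\le n\log(n)\operatorname{Lip}(f)^2.\tag{4.2}$$

The number $G_i$ acts as a personal Lipschitz constant for individual $i$. Inequalities of this form go back to Hajłasz [22], and Ambrosio *et al.* [23] prove them by heat flow under curvature bounds. In our proof, the condition $\rho_W\le d$ takes the place of curvature.

## 5 Lower Bounds

The logarithms in Theorems 3.3 and 4.1 are necessary, and their constants are close to optimal.

**Theorem 5.1.** *Let the individuals be the $n=2^k$ points of $\{0,1\}^k$ with the Euclidean metric, and let $E$ consist of all pairs.*

1. *Every $\frac12$-fair matrix $T\in\mathbb R^{n\times n}$ has price at least*
$$\frac k{64}=\frac1{2\log2}\cdot\frac{\log n}{32}.$$
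*For the Hamming metric, the same bound holds even if only scalar $g$ are considered.*
2. *If a matrix $Q$ has property (4.1) in place of $\mathbb L$, then some $g$ with $\operatorname{Lip}(g)=1$ has $\operatorname{tr}(g^\top Qg)\ge n\log(n)/(2\log2)$.*

Thus, in the worst case, arbitrary linear post-processing improves on Laplacian smoothing by a factor of at most $2\log2$. The cube satisfies Assumption 3.6, so the dependence on $k$ in Theorem 3.7 is optimal too.

Kernel weights cannot achieve these bounds, however the kernel is tuned.

**Theorem 5.2.** *There is a constant $c>0$ with the following property. For infinitely many $n$, there are $n$ points on the real line such that, for every nonincreasing $\phi\ge0$ and every $\lambda>0$, GLIF with $W_{ij}=\phi(d_{ij})$ either is not $\frac12$-fair on all pairs or has price at least $cn^{2/3}$.*

On the same points, Theorem 3.7 gives a graph with price $O(1)$.

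## 6 Summary and Discussion

With suitable edge weights, Laplacian smoothing enforces the full Lipschitz definition of individual fairness for every model. Its worst-case cost in accuracy is nearly the least possible for a linear method. We do not know whether a fair graph can be found in polynomial time. Theorem 3.5 gives an explicit substitute, but it is not a single Laplacian solve. The factor $2\log2$ between our upper and lower bounds also remains open.

Two limitations matter in applications. First, the guarantees concern the $n$ individuals at hand and the supplied metric, and they do not validate that metric. Second, the accuracy bound is most useful when a good predictor is noticeably smoother than the required level $L$. Theorem 5.1 shows that linear methods need such a margin, so the nonlinear projection may be preferable when it is absent.

## Appendix A: Proofs of the Main Theorems

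### A.1 Notation and Two Lemmas

We allow positive node weights $\mu$ with $\sum_i\mu_i=1$. Unless stated otherwise, $\mu$ is uniform. Put
$$\langle u,v\rangle_\mu=\sum_i\mu_i\,u_i\cdot v_i,\qquad A=\operatorname{diag}(n\mu)^{-1}\mathbb L,\qquad P_t=e^{-tA}.$$
For uniform $\mu$ we have $A=\mathbb L$. The operator $A$ is self-adjoint for $\langle\cdot,\cdot\rangle_\mu$, and
$$\langle u,Au\rangle_\mu=\frac1n\sum_{i<j}W_{ij}\|u_i-u_j\|_2^2\ge0.\tag{A.1}$$
The matrices $P_t$ are stochastic and preserve $\mu$. Node-weighted GLIF applies the stochastic matrix
$$R_\lambda=(I+\lambda A)^{-1}=\int_0^\infty\lambda^{-1}e^{-t/\lambda}P_t\,dt.\tag{A.2}$$

We use standard properties of $J$. It is jointly convex and lower semicontinuous, it does not increase under a stochastic map, and $J\ge4\,\mathrm{TV}^2$ by Pinsker's inequality. For a pair $e=\{i,j\}$, write $J_t(e)=J(P_t(i),P_t(j))$. Since $P_{t+s}(i)=P_t(i)P_s$, this is nonincreasing in $t$.

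Let $(X_t)$ be the chain with transition matrices $P_t$ and $X_0\sim\mu$. Let $\mathcal I(t)$ be the mutual information of $X_0$ and $X_t$, and let $H$ denote Shannon entropy.

**Lemma A.1.** *For every $W$ and every $t>0$,*
$$-\mathcal I'(t)=\frac1n\sum_{e:\,W_e>0}W_eJ_t(e).$$
*Hence $\sum_{e:\,W_e>0}W_e\,\rho_W(e)^2\le n\log n$, with equality if $\mu$ is uniform and $W$ is connected.*

*Proof.* Since $\mu P_t=\mu$,
$$\mathcal I(t)=H(\mu)+\sum_{i,z}\mu_iP_t(i,z)\log P_t(i,z).$$
For $t>0$, the entry $P_t(i,z)$ is positive when $i$ lies in the connected component $C(z)$ of $z$, and is zero otherwise. Differentiate, using $\dot P_t=-AP_t$ and $\sum_z\dot P_t(i,z)=0$. The bilinear form of (A.1) gives
$$-\mathcal I'(t)=\frac1n\sum_z\sum_{\substack{i<j\\ i,j\in C(z)}}W_{ij}\big(P_t(i,z)-P_t(j,z)\big)\log\frac{P_t(i,z)}{P_t(j,z)}.$$
Summing over $z$ first proves the identity.

The function $\mathcal I$ is continuous and nonnegative on $[0,\infty)$, and $\mathcal I(0)=H(\mu)\le\log n$. Integration gives the inequality. On a connected graph, $\mathcal I(t)\to0$ as $t\to\infty$, which gives the equality case. ∎

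**Lemma A.2.** *Let $\Delta^F$ be the probability simplex on a finite set $F$. For $a\in F$, let $z_a:\Delta^F\to[0,\infty]$ be lower semicontinuous. Suppose that*
$$\sum_{a:\,p_a>0}p_az_a(p)\le c\qquad\text{for all }p\in\Delta^F.$$
*Then some $p$ satisfies $z_a(p)\le c$ for every $a\in F$.*

*Proof.* The KKM lemma [19] states that closed sets $(C_a)_{a\in F}$ in $\Delta^F$ have a common point if every $p$ belongs to $C_a$ for some $a$ with $p_a>0$. The sets $C_a=\{z_a\le c\}$ are closed and have this property. ∎

### A.2 Proof of Theorem 3.2

For $p\in\Delta^E$, define
$$W_e(p)=\frac{n\log n}{d_e^2}\,p_e,\qquad z_e(p)=\frac{\rho_{W(p)}(e)^2}{d_e^2}\qquad(e\in E),$$
and give all other pairs weight zero. Then $\mathcal E(W(p))=\log n$.

For fixed $t$, the matrix $P_t$ is continuous in $p$. Since $J$ is nonnegative and lower semicontinuous, Fatou's lemma shows that each $z_e$ is lower semicontinuous. By Lemma A.1,
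$$\sum_{e:\,p_e>0}p_ez_e(p)=\frac1{n\log n}\sum_{e:\,W_e>0}W_e\,\rho_W(e)^2\le1.$$
Lemma A.2 gives a point $p$ with $z_e(p)\le1$ for all $e\in E$. The graph $W(p)$ is fair. ∎

### A.3 Proof of Theorem 3.3

**Proof of Part 1.** Write $R=R_\lambda$, and fix $e=\{i,j\}\in E$. By (A.2), Pinsker's inequality and Cauchy–Schwarz,
$$\mathrm{TV}(R_i,R_j)\le\frac12\int_0^\infty\lambda^{-1}e^{-t/\lambda}\sqrt{J_t(e)}\,dt\le\frac{\rho_W(e)}{\sqrt{8\lambda}}\le Ld_{ij}.$$
We can write $R_i-R_j=\mathrm{TV}(R_i,R_j)(\alpha-\beta)$ with probability vectors $\alpha,\beta$. Then
$$f_i-f_j=\mathrm{TV}(R_i,R_j)\sum_{a,b}\alpha_a\beta_b(\hat y_a-\hat y_b).$$
This gives the bound for any norm, including TV.

Now let the rows of $\hat y$ be probability vectors. The rows of $f$ are then probability vectors because $R$ is stochastic. Data processing and joint convexity give
$$J(f_i,f_j)\le J(R_i,R_j)\le\int_0^\infty\lambda^{-1}e^{-t/\lambda}J_t(e)\,dt\le\frac{d_{ij}^2}{\lambda}=8L^2d_{ij}^2.$$

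**Proof of Part 2.** Since $\hat y-f=\lambda Af$,
$$\|\hat y-g\|_n^2=\|\hat y-f\|_n^2+\|f-g\|_n^2+2\lambda\langle Af,f-g\rangle_\mu.$$
Completing the square and using (A.1),
$$\langle Af,f-g\rangle_\mu=\big\langle A(f-\tfrac g2),f-\tfrac g2\big\rangle_\mu-\tfrac14\langle Ag,g\rangle_\mu\ge-\tfrac14\,\mathcal E(W)\operatorname{Lip}(g)^2.$$
So every graph supported on $E$ satisfies
$$\|f-\hat y\|_n^2+\|f-g\|_n^2\le\|\hat y-g\|_n^2+\frac\lambda2\,\mathcal E(W)\operatorname{Lip}(g)^2.\tag{A.3}$$
Substituting $\mathcal E(W)\le\log n$ and $\lambda=1/(8L^2)$ proves (3.1). Taking $\hat y=g$ gives the price. ∎

### A.4 Proof of Theorem 3.5

The rows of $T$ remain probability vectors. Hence $\sum_iH(T_i)$ starts at zero and never exceeds $n\log n$. Replacing rows $p,q$ by their average $r$ increases this sum by
$$\mathrm{KL}(p\|r)+\mathrm{KL}(q\|r)\ge\mathrm{TV}(p,q)^2>\max\{Ld_{ij},\varepsilon\}^2.$$
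So there are at most $n\log(n)/\varepsilon^2$ steps, and the sum of $d_{ij}^2$ over the list is at most $n\log(n)/L^2$. Each step changes at most $2n$ distances between rows, and each can be recomputed in $O(n)$ operations.

Applying the list to $\hat y$ produces $f=T\hat y$, so fairness follows from the stopping rule. For accuracy, let $u$ be the current outputs. Averaging $u_i$ and $u_j$ changes $\|u-g\|_F^2$ by
$$\tfrac12\|g_i-g_j\|_2^2-\tfrac12\|(u_i-u_j)-(g_i-g_j)\|_2^2\ \le\ \tfrac12\operatorname{Lip}(g)^2d_{ij}^2.$$
Sum over the list and divide by $n$. ∎

### A.5 Proof of Theorem 3.7

The statements are unchanged if we multiply the metric by a constant and divide $L$ by it. It therefore suffices to prove each part for one value of $L$ that depends only on $k$.

We add a base graph that quickly erases information at small scales. The mutual information then drops by only $O(k)$ between comparable times of order one, and this drop replaces the bound $\log n$. In Steps 1–4, $\mu$ is any positive probability vector.

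**Step 1: The base graph.** Choose a maximal set of centers with pairwise distances greater than $1$. Assign each individual to a nearest center, and call the resulting partition $\mathcal P_0$. Each cell lies within distance $1$ of its center.

For an integer $\sigma\ge0$, a ball of radius $2^\sigma$ meets at most $2^{k(\sigma+2)}$ cells. Indeed, their centers lie in a ball of radius $2^{\sigma+1}$. That ball is covered by at most $2^{k(\sigma+2)}$ balls of radius $\frac12$, each containing at most one center.

For $s\ge1$, split each cell of $\mathcal P_0$ into at most $2^{ks}$ parts of diameter at most $2^{1-s}$, and call the result $\mathcal P_s$. Choose $m$ so that $\mathcal P_m$ consists of singletons. If $H_s$ is the entropy of $\mathcal P_s$ under $\mu$, then
$$H_s\le H_0+ks\log2.$$

Let $\Pi_s$ be the conditional expectation on $\mathcal P_s$ under $\mu$. Then $I-\Pi_s$ is the operator $A$ of the graph with weights $n\mu_i\mu_j/\mu(C)$ inside each cell $C$. This graph has energy at most $\frac12(2^{1-s})^2$. Hence $\sum_{s=0}^{m-1}2^s(I-\Pi_s)$ is the operator of a graph $W^0$ with $\mathcal E(W^0)\le4$.

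Let $w$ be any graph with $\mathcal E(w)\le1$, and consider the chain of $W=W^0+w$. We have $\mathcal E(W)\le5$.

**Step 2: An upper bound on $\mathcal I(t)$.** Realize the chain with independent Poisson clocks of rates $2^s$, for $0\le s<m$. When clock $s$ rings, the state is resampled by $\Pi_s$. Between rings, it follows the chain of $w$. Let $s^*$ be the smallest index of a clock that rings in $[0,t]$, with $s^*=m$ if none does.

Given the clocks, the transition matrix is a product of stochastic matrices that preserve $\mu$. One of its factors is $\Pi_{s^*}$, where $\Pi_m=I$. By data processing, the mutual information of this channel is at most $H_{s^*}$. Moreover,
$$\mathbb E s^*\le\sum_{s\ge0}e^{-2^st}\le\sum_{s\ge0}(2^st)^{-1/2}\le4t^{-1/2}.$$
Mutual information is convex in the channel, so
$$\mathcal I(t)\le H_0+4kt^{-1/2}.\tag{A.4}$$

**Step 3: A lower bound on $\mathcal I(t)$.** The inequality $1-e^{-x}\le x$ and (A.1) give the Markov type inequality for Hilbert space [24]:
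$$\mathbb E\,d(X_0,X_t)^2=2\langle\xi,(I-P_t)\xi\rangle_\mu\le2t\,\mathcal E(W)\le10t.\tag{A.5}$$
Let $\sigma$ be the least nonnegative integer with $d(X_0,X_t)\le2^\sigma$. Then $\sigma\le d(X_0,X_t)$, so $\mathbb E\sigma\le\sqrt{10t}$. Comparison with the distribution $(2^{-a-1})_{a\ge0}$ gives $H(\sigma)\le(\mathbb E\sigma+1)\log2$.

Let $C$ be the cell of $\mathcal P_0$ containing $X_0$. Given $X_t$ and $\sigma$, it takes at most $2^{k(\sigma+2)}$ values. Thus
$$H(C\mid X_t)\le H(\sigma)+k(\mathbb E\sigma+2)\log2\le k(5\sqrt t+3).$$
Since $C$ is a function of $X_0$,
$$\mathcal I(t)\ge H_0-H(C\mid X_t)\ge H_0-k(5\sqrt t+3).\tag{A.6}$$

**Step 4: Fairness on average.** By (A.4) and (A.6),
$$\mathcal I(t/2)-\mathcal I(t)\le8k(t^{-1/2}+t^{1/2}).$$
Integrate Lemma A.1 over $[t/2,t]$. Using $w\le W$, the monotonicity of $J_t$ and Pinsker's inequality, we obtain
$$\frac1n\sum_{i<j}w_{ij}\,\mathrm{TV}\big(P_t(i),P_t(j)\big)^2\le4k(t^{-3/2}+t^{-1/2}).$$
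Let $R=(I+A)^{-1}$. Formula (A.2) and Minkowski's integral inequality give
$$\Big(\frac1n\sum_{i<j}w_{ij}\,\mathrm{TV}(R_i,R_j)^2\Big)^{1/2}\le2\sqrt k\int_0^\infty e^{-t}(t^{-3/4}+t^{-1/4})\,dt\le10\sqrt k,\tag{A.7}$$
because $\Gamma(\frac14)+\Gamma(\frac34)<5$.

**Step 5: Proof of Part 1.** Take $\mu$ uniform. For $p\in\Delta^E$, put $w_e=np_e/d_e^2$ and, for $e=\{i,j\}$,
$$z_e(p)=\frac{\mathrm{TV}(R_i,R_j)^2}{100k\,d_e^2}.$$
These functions are continuous, and (A.7) says that $\sum_ep_ez_e(p)\le1$. Lemma A.2 gives a graph for which $R$ is $L$-fair with $L=10\sqrt k$. The last term of (A.3) is at most $\frac52\operatorname{Lip}(g)^2=250k(\operatorname{Lip}(g)/L)^2$.

**Step 6: Proof of Part 2.** Use the simplex indexed by both pairs and individuals, and write its points as $(p,\nu)$. Put
$$\mu_i=\frac{\nu_i+1/n}{1+\sum_j\nu_j}.$$
Define $w$ and $z_e$ as in Step 5, now with this $\mu$, and set
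$$z_i=\frac1{20}\sum_jR_{ij}d_{ij}^2.$$
The partitions do not depend on $\mu$, so all these functions are continuous. By (A.2) and (A.5), $\sum_{i,j}\mu_iR_{ij}d_{ij}^2\le10$. Since $\nu_i\le2\mu_i$, this and (A.7) give
$$\sum_ep_ez_e+\sum_i\nu_iz_i\le2.$$

Lemma A.2 gives a point at which all $z_e$ and $z_i$ are at most $2$. There $R$ is $L$-fair with $L=\sqrt{200k}$, and for every $i$,
$$\|(Rg)_i-g_i\|_2\le\operatorname{Lip}(g)\sum_jR_{ij}d_{ij}\le\sqrt{40}\operatorname{Lip}(g)\le90\sqrt k\,\frac{\operatorname{Lip}(g)}L.$$
Finally, $f-g=R(\hat y-g)+(Rg-g)$, and $R$ is stochastic. ∎

### A.6 Proof of Theorem 4.1

Put $v_t=\mathbb LP_tf$, with rows $v_t(z)$, and define
$$a_t(i)^2=\sum_zP_t(i,z)\|v_t(z)\|_2^2,\qquad G_i^2=\int_0^\infty a_t(i)^2\,dt.$$
The matrix $P_t$ is doubly stochastic. Diagonalizing $\mathbb L$ therefore gives
$$\sum_iG_i^2=\int_0^\infty\|\mathbb Le^{-t\mathbb L}f\|_F^2\,dt=\tfrac12\operatorname{tr}(f^\top\mathbb Lf).$$

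Fix $e=\{i,j\}\in E$. Since $\rho_W(e)$ is finite, $i$ and $j$ lie in the same component, and so $(P_tf)_i-(P_tf)_j\to0$. As $\frac d{dt}P_{2t}f=-2P_tv_t$, we have
$$f_i-f_j=2\int_0^\infty\sum_z\big(P_t(i,z)-P_t(j,z)\big)v_t(z)\,dt.$$
For $\alpha,\beta>0$, we have $\alpha-\beta=(\sqrt\alpha-\sqrt\beta)(\sqrt\alpha+\sqrt\beta)$ and $4(\sqrt\alpha-\sqrt\beta)^2\le(\alpha-\beta)\log(\alpha/\beta)$. By Cauchy–Schwarz in $z$, the inner sum thus has norm at most
$$\tfrac12\sqrt{J_t(e)}\,\big(a_t(i)+a_t(j)\big).$$
Cauchy–Schwarz in $t$ now gives $\|f_i-f_j\|_2\le\rho_W(e)(G_i+G_j)$, which proves (4.1).

Remove the individuals with $G_i>\ell/2$. There are at most $4\sum_iG_i^2/\ell^2$ of them, and $f$ is $\ell$-Lipschitz on the remaining pairs. Inequality (4.2) follows from (A.1) and $\mathcal E(W)\le\log n$. ∎

### A.7 Proof of Theorem 5.1

For $1\le a\le k$, let $\chi_a\in\{-1,1\}^n$ be twice the $a$-th coordinate minus one. Let $g$ have columns $\chi_a/2$, so that $\operatorname{Lip}(g)=1$. For each $a$, the individuals split into $n/2$ pairs that differ only in coordinate $a$. Each such pair has distance $1$.

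**Proof of Part 1.** On these pairs, $\|T_i-T_j\|_1\le1$, so $|(T\chi_a)_i-(T\chi_a)_j|\le1$. Summing over the pairs gives $\langle T\chi_a,\chi_a\rangle_\mu\le\frac12$. By Cauchy–Schwarz,
$$\|T\chi_a-\chi_a\|_n\ge\langle\chi_a-T\chi_a,\chi_a\rangle_\mu\ge\tfrac12.$$
Hence $\|Tg-g\|_n^2\ge k/16$, and the price at $L=\frac12$ is at least $k/64$.

For the Hamming metric, the same pairs have distance $1$. Each scalar function $\frac12\sum_a\epsilon_a\chi_a$ with $\epsilon_a=\pm1$ is $1$-Lipschitz. Its squared error, averaged over the signs, equals $\|Tg-g\|_n^2$, so some choice of signs attains the bound.

**Proof of Part 2.** Apply (4.1) to the column $\chi_a/2$. On each of its $n/2$ pairs we have $G_i+G_j\ge1$, so $\sum_iG_i^2\ge n/4$. Each column therefore contributes at least $n/2$ to $\operatorname{tr}(g^\top Qg)$. The total is at least $nk/2=n\log(n)/(2\log2)$. ∎

### A.8 Proof of Theorem 5.2

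Let $m\ge2$ be even and $n=m^3+2$. Take the points
$$B=\{j/m^2:0\le j<m^3\},\qquad a=2m,\qquad a'=2m+1.$$
Absorb $\lambda$ into $\phi$, and suppose that $R=(I+\mathbb L)^{-1}$ is $\frac12$-fair.

**Step 1: The isolated pair forces large weights.** Both $a$ and $a'$ have degree at most $\bar D=\phi(1)+m^3\phi(m)$. Let $f=R\mathbf 1_a$, which has entries in $[0,1]$. The equations $(I+\mathbb L)f=\mathbf 1_a$ at $a$ and $a'$ give
$$f_a\ge\frac1{1+\bar D},\qquad f_{a'}\le\frac{\bar D}{1+\bar D}.$$
Fairness requires $f_a-f_{a'}\le\frac12$, so $\bar D\ge\frac13$. Thus $m^3\phi(m)\ge\frac16$ or $\phi(1)\ge\frac16$.

**Step 2: These weights mix all of $B$.** Let $\Pi$ be the orthogonal projection onto the vectors that are supported on $B$ and sum to zero. Then
$$\sum_{\substack{i<j\\ i,j\in B}}(u_i-u_j)^2=m^3\|\Pi u\|_2^2.$$
We claim that $\mathbb L\succeq\Pi/24$. If $m^3\phi(m)\ge\frac16$, this is immediate, because every pair in $B$ has weight at least $\phi(m)$.

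Suppose instead that $\phi(1)\ge\frac16$. Split $B$ into $2m$ consecutive blocks of $m^2/2$ points. Let $Z_s$ be independent uniform points of the blocks, and put
$$S=\sum_{s=1}^{2m-1}\mathbb E\big(u(Z_s)-u(Z_{s+1})\big)^2.$$
Points of adjacent blocks are within distance $1$, so $u^\top\mathbb Lu\ge m^4S/24$.

Now take independent uniform points of any two blocks. Join them through independent uniform points of the intermediate blocks, or of one neighboring block if the two blocks coincide. Cauchy–Schwarz bounds the expected squared difference of their $u$-values by $2mS$. Averaging over the two blocks gives $2\|\Pi u\|_2^2/m^3\le2mS$, which proves the claim.

**Step 3: A fair model is distorted.** Inversion reverses the positive definite order, so
$$R\preceq(I+\Pi/24)^{-1}=I-\Pi/25.$$
Take $g_i=x_i$. Then $\operatorname{Lip}(g)=1$ and $\|g\|_2^2\le18m^5$, while
$$\|\Pi g\|_2^2=m^3\cdot\frac{m^6-1}{12m^4}\ge\frac{m^5}{13}.$$
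Therefore
$$\|g-Rg\|_2\ge\frac{g^\top(I-R)g}{\|g\|_2}\ge\frac{\|\Pi g\|_2^2}{25\|g\|_2}\ge c_1m^{5/2}$$
for a universal $c_1>0$. Since $m^3\le n\le2m^3$, the price at $L=\frac12$ is at least $c_1^2m^2/8\ge cn^{2/3}$. ∎
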